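# Limits of Fast Rank Minimization via Planted Null Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Singular Value Projection algorithm (SVP) of Meka, Jain and Dhillon recovers an $n\times n$ matrix of rank $k$ from affine constraints with isometry constant $\delta_{2k}<1/3$. It applies the constraint operator and its transpose $O(\log(1/\epsilon))$ times, whatever the dimension. We show that no algorithm has such a guarantee beyond $\delta^\star=(7+4\sqrt2)/17\approx0.7445$, and we determine what the cost becomes. For $k=o(n)$ we prove three statements:

1. For every isometry bound above $\delta^\star$, finding a matrix that is merely correlated with the solution takes $(1-o(1))kn$ products.
2. The location and the height of this jump are exact: $O(1)$ products suffice below $\delta^\star$, and about $kn$ suffice just above it.
3. For every isometry bound in $[9/10,1)$, the complexity of recovery is $(2-o(1))kn$, the number of degrees of freedom of the solution.

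The lower bounds are unconditional. They hold for adaptive randomized algorithms with arbitrary queries and unlimited computation, already at rank one.

## 1 Introduction

Our subject is the cost of solving the affine rank minimization problem

$$\min\ \operatorname{rank}(X)\quad\text{s.t.}\quad\mathcal A(X)=b,\qquad X\in\mathbb R^{n\times n},\ b\in\mathbb R^d,\tag{ARMP}$$

where $\mathcal A$ is linear and $b=\mathcal A(X^*)$ for a nonzero matrix $X^*$ of rank at most $k$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the spectral norm and $\|\cdot\|_*$ for the trace-norm. The isometry constant $\delta_{2k}$ is the least $\delta$ for which

$$(1-\delta)\|X\|^2\le\|\mathcal A(X)\|^2\le(1+\delta)\|X\|^2\qquad\text{whenever }\operatorname{rank}(X)\le2k .$$

If $\delta_{2k}<1$, then $X^*$ is the unique solution of (ARMP).

Meka, Jain and Dhillon [MJD09] proved that for $\delta_{2k}<1/3$, SVP finds a rank-$k$ matrix with $\|\mathcal A(X)-b\|^2\le\epsilon\|b\|^2$ in $O(\log(1/\epsilon))$ iterations. Each iteration applies $\mathcal A$ once and $\mathcal A^T$ once. Cai and Zhang [CZ14] later showed that trace-norm minimization succeeds for $\delta_{2k}<1/\sqrt2$ and can fail above that value. Their counterexample defeats one estimator. It leaves open whether some other method needs as few products as SVP for every $\delta_{2k}<1$.

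We answer this question in the following model. An algorithm is given $n$, $k$, $b$ and a bound on $\delta_{2k}$. It may request *products* $\mathcal A(Z)$ or $\mathcal A^T(s)$, for any matrix $Z$ or vector $s$, and it receives exact answers. Its requests and its output are arbitrary Borel functions of a random seed and the earlier answers. Only products are counted.

We ask very little of the output. Call $X$ *$\theta$-correlated* with $X^*$ if $X\neq0$ and $|\langle X,X^*\rangle|\ge\theta\|X\|\|X^*\|$. Put

$$\delta^\star=\frac{7+4\sqrt2}{17},\qquad\text{so that}\qquad\frac{1+\delta^\star}{1-\delta^\star}=4+2\sqrt2 .$$

**Theorem 1.1 (Main).** *Let $\delta^\star<\delta\le9/10$ and $0<\eta<1$. Put $j=2$ if $\delta=9/10$, and $j=1$ otherwise. There are constants $K,\gamma>0$ such that the following holds whenever $1\le k\le\gamma n$. There is a distribution on instances with $d=Kkn+1$, $\operatorname{rank}(X^*)=k$ and $\delta_{2k}\le\delta$, on which every algorithm making at most $(j-\eta)kn$ products outputs a matrix $\eta$-correlated with $X^*$ with probability at most $\eta$.*

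On these instances, a rank-$k$ matrix with $\|\mathcal A(X)-b\|^2\le\|b\|^2/20$ satisfies $\|X-X^*\|^2\le0.95\|X^*\|^2$, so it is $\frac15$-correlated with $X^*$. The theorem therefore rules out the guarantee of SVP already at $\epsilon=1/20$. Our second theorem shows that $\delta^\star$ and both leading constants are best possible.

**Theorem 1.2.**

1. *For every $\delta<\delta^\star$ there are $\theta,C>0$ such that, for all $k,n$ and all instances with $\delta_{2k}\le\delta$, a $\theta$-correlated matrix can be found with probability at least $0.9$ using $C$ products.*
2. *For every $\eta>0$ there are $\delta>\delta^\star$ and $\theta,C>0$ for which the same holds using $(1+\eta)kn+C$ products.*
3. *If $\delta_{2k}<1$, then $X^*$ can be found exactly, with probability one, using $2kn$ products.*

These results go beyond earlier limits on rank minimization in three ways.

1. They apply to all algorithms in the model and use no complexity assumption.
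2. The lower bound grows linearly with the dimension although the isometry constant is fixed. We know of no earlier bound of this kind.
3. The leading constant is exact. Part 3 of Theorem 1.2 uses nonadaptive random products and exhaustive search. From $\delta=9/10$ onward, no iterative method saves even a constant fraction of those products.

Section 2 describes the hard instances, and Section 3 bounds their isometry constants. Section 4 proves that the solution stays hidden. Section 5 proves Theorem 1.2, and Section 6 discusses related work.

## 2 Planted Null Vectors

We use random homogeneous constraints that vanish on a planted matrix, together with one constraint that fixes the trace. The vector $b$ is then the same for every instance. We identify $n\times n$ matrices with vectors in $\mathbb R^{n^2}$. In Sections 2–4, asymptotic notation refers to $k/n\to0$ with all named constants fixed. This forces $n\to\infty$, while $k$ may or may not grow.

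**The planted matrix.** If $j=1$, let $e_+=e_-=1$. If $j=2$, let $e_+,e_-\in\mathbb R^2$ be unit vectors with inner product $3/4$. Put $E_\pm=e_\pm\otimes I_k\in\mathbb R^{jk\times k}$. In both cases

$$E_+E_+^T+E_-E_-^T\succeq I/4.\tag{1}$$

Let $\pi$ be the law of a standard Gaussian matrix $Y\in\mathbb R^{n\times jk}$ conditioned on $\|Y^TY/n-I\|_{\rm op}\le(k/n)^{1/4}$. By the standard bounds on Gaussian singular values, this event has probability $1-o(1)$. Define

$$U=YE_+,\qquad V=YE_-,\qquad w(Y)=\frac{UV^T}{n\sqrt k},\qquad v=\frac{w(Y)}{\|w(Y)\|}.$$

The matrix $\bar Y=Y(Y^TY)^{-1/2}$ is a uniformly random orthonormal frame. Put $\bar v=\bar YE_+E_-^T\bar Y^T/\sqrt k$, which has norm one. Uniformly on the support of $\pi$,

$$\|w(Y)\|=1+o(1),\qquad\|v-\bar v\|=o(1),\qquad\operatorname{tr}v=(\langle e_+,e_-\rangle+o(1))\sqrt k .\tag{2}$$

**The constraints.** Let $K\ge3$ be an integer and $N=Kkn$. Given $Y$, let $G$ be an $N\times n^2$ matrix with independent rows of law $\mathcal N(0,I-vv^T)$, so that $Gv=0$. For a constant $\lambda>0$, set

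$$\mathcal A(X)=\lambda\Big(\frac{GX}{\sqrt N},\ \frac{\operatorname{tr}X}{\sqrt{2k}}\Big),\qquad b=(0,\dots,0,1),\qquad X^*=\frac{\sqrt{2k}}{\lambda\operatorname{tr}v}\,v.\tag{3}$$

A product with $\mathcal A$ or $\mathcal A^T$ can be computed from one product with $G$ or $G^T$. The core of the paper is the following statement, proved in Section 4.

**Theorem 2.1.** *Fix $j$, $K$ and $0<\eta<1$. An algorithm that makes at most $(j-\eta)kn$ products with $G$ and $G^T$ outputs a matrix $\eta$-correlated with $v$ with probability $o(1)$, uniformly over algorithms.*

## 3 Analysis of the Isometry Constant

The random constraints vanish in the direction $v$. The next lemma shows that the trace constraint compensates for this on low-rank matrices.

**Lemma 3.1.** *For $\|X\|=1$ and $\operatorname{rank}(X)\le2k$, let $F(X)=1-\langle X,\bar v\rangle^2+(\operatorname{tr}X)^2/(2k)$. Then $f_j\le F(X)\le2$, where $f_1=1-1/\sqrt2$ and $f_2=0.117$.*

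*Proof.* The upper bound follows from $|\operatorname{tr}X|\le\|X\|_*\le\sqrt{2k}$.

For the lower bound, let $a^2-h^2=1$. For real $x,y$ we have $x^2-y^2=(ax-hy)^2-(hx-ay)^2$. Hence

$$1-F(X)\le\langle X,W\rangle^2,\qquad W=a\bar v-\frac{h}{\sqrt{2k}}\,I.$$

The right side is at most the sum of the $2k$ largest squared singular values of $W$. Put $g=h/\sqrt2$.

For $j=1$, take positive $a,h$ with $a^2=(\sqrt2+1)/2$ and $h^2=(\sqrt2-1)/2$, so that $ah=1/2$. The matrix $\sqrt k\,W$ has $k$ singular values equal to $a-g>g$, and the others equal $g$. The sum is

$$(a-g)^2+g^2=a^2+h^2-\sqrt2\,ah=1/\sqrt2 .$$

For $j=2$, take $h=1/4$ and $a=\sqrt{17}/4$. Let $s_1\ge s_2$ be the singular values of $ae_+e_-^T-gI_2$. This matrix has the eigenvalue $-g$, so $s_1\ge g$. The singular values of $\sqrt k\,W$ are $s_1$ and $s_2$, each $k$ times, and otherwise $g$. The sum is at most

$$s_1^2+s_2^2+g^2=a^2-\tfrac32ag+3g^2<0.883.\qquad\blacksquare$$

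*Proof of Theorem 1.1.* We have $2/f_1=4+2\sqrt2$ and $2/f_2<19$. So in both cases there is $\xi\in(0,f_j)$ with

$$\frac{2+\xi}{f_j-\xi}\le\frac{1+\delta}{1-\delta}.$$

Write $G=G_0(I-vv^T)$ with $G_0$ standard Gaussian. By [CP11, Theorem 2.3], if $K$ is large enough in terms of $\xi$, then $G_0/\sqrt N$ has $\delta_{3k}\le\xi/2$ with probability $1-o(1)$.

On this event, let $X$ have norm one and rank at most $2k$. The matrix $X-\langle X,v\rangle v$ has rank at most $3k$ and squared norm $1-\langle X,v\rangle^2$. By (2), $\|\mathcal A(X)\|^2/\lambda^2$ is therefore within $\xi$ of $F(X)$ once $k/n$ is small. Taking $\lambda^2=(1+\delta)/(2+\xi)$ gives $\delta_{2k}\le\delta$.

Condition the distribution (3) on this event. By Theorem 2.1, the success probability is still $o(1)$. $\blacksquare$

## 4 Hardness of Finding the Planted Matrix

Each product with $G^T$ reveals one exact linear equation on $v$. If the products were nonadaptive, $T$ such equations would favour pairs of candidates with inner product $q$ by the factor $(1-q^2)^{-T/2}$. Under $\pi$, such pairs have probability at most about $(1-q^2)^{jkn/2}$. This comparison explains the threshold $T=jkn$.

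Two difficulties remain. Adaptive products amplify any correlation that the algorithm has already found, so we stop at the first time a small correlation appears. Also, the likelihood of a candidate is singular, so we treat nearly equal candidates separately, by Bézout's theorem.

We first work with a smoothed model. For $0<\nu\le1/2$, put $x=\sqrt{1-\nu^2}\,v$, and let $\mathsf P_x$ be the law of $G$ with independent rows $\mathcal N(0,I-xx^T)$. Let $\mathsf P_0$ be the standard Gaussian law, with expectation $\mathsf E_0$. All estimates below are uniform in $\nu$.

Fix a deterministic algorithm making $T\le(j-\eta)kn$ products. We maintain subspaces $S_t\subseteq\mathbb R^N$ and $Z_t\subseteq\mathbb R^{n^2}$, both initially zero. By orthogonalizing the requests and giving away extra information, we may assume that step $t$ has one of two forms.

* **Row step.** The algorithm chooses a unit vector $s_t\perp S_{t-1}$ and learns $r_t=G^Ts_t$.
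* **Column step.** The algorithm chooses a unit matrix $z_t\perp Z_{t-1}$ and learns $Gz_t$. Let $s_t$ be the normalized projection of $Gz_t$ on $S_{t-1}^\perp$. The algorithm also learns $r_t=G^Ts_t$.

We add $s_t$ to $S_{t-1}$, and in a column step we add $z_t$ to $Z_{t-1}$. Thus $\dim S_t=t$ and $GZ_t\subseteq S_t$. Let $H_t$ be the history after $t$ steps, and note that $H_{t-1}$ determines $Z_t$. Let $P_t$ be the orthogonal projection on $Z_t$, and let $R_t$ be the matrix with rows $r_1,\dots,r_t$.

Choose positive constants $\varepsilon$, $m\le\eta/4$ and $\beta\le1/200$, in this order, so that

$$\frac{1280\pi e}{\eta}\Big(\frac{25\varepsilon}{\sqrt\eta}\Big)^{\eta}\le e^{-2},\qquad\Big(\frac{96}{\varepsilon^2}+20K\Big)m^2\le\frac\eta{16},\qquad2\beta\log\frac3c\le\frac{\eta c}{64},\tag{4}$$

where $c=m^2\sqrt\beta/3$. The last choice is possible because $\beta\log(1/\beta)/\sqrt\beta\to0$ as $\beta\to0$.

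**Definition 4.1.** Let $\Sigma_t=\sum(z_iz_i^T+z_i^Tz_i)\in\mathbb R^{n\times n}$, where the sum is over the column steps $i\le t$. We call $Y$ *exposed at time $t$* if

$$\|P_tv\|>m\qquad\text{or}\qquad\operatorname{tr}(\bar Y^T\Sigma_t\bar Y)>mkn.$$

Otherwise $Y$ is *hidden at time $t$*.

Both quantities are nondecreasing in $t$. Our goal is the following.

**Proposition 4.2.** *If $Y\sim\pi$ and $G\sim\mathsf P_x$, then $Y$ is exposed at time $T$ with probability $o(1)$.*

### 4.1 Overlaps of Two Candidates

For two candidates $Y,Y'$, define

$$q=\langle v,v'\rangle,\qquad\bar q=\langle\bar v,\bar v'\rangle,\qquad q_t=\langle P_tv,P_tv'\rangle,\qquad Q=\bar Y^T\bar Y'.$$

By (2), $|q-\bar q|\le\zeta$ for a deterministic $\zeta=o(1)$. Put

$$\Gamma=\|Q\|^2/k+\zeta,\qquad\omega=\det(I-Q^TQ)^{1/k}.$$

**Lemma 4.3.** *We have $|q|\le\Gamma\le3$, $\ \omega\le e^{\zeta-\Gamma}$ and $\omega\le(1-\bar q^2)^j$. If $Y,Y'$ are independent with law $\pi$, then*

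$$\mathbb E\,\omega^{-(1-\eta/4)kn/2}\le e^{o(kn)}.$$

*Proof.* Since $k\bar q=\langle E_+^TQE_+,E_-^TQE_-\rangle$,

$$k|\bar q|\le\|QE_+\|\,\|QE_-\|\le\|Q\|^2\le2k.\tag{5}$$

This gives the first claim. The second follows from $\det(I-Q^TQ)\le e^{-\|Q\|^2}$.

The eigenvalues of $I-Q^TQ$ lie in $[0,1]$. By interlacing and the AM–GM inequality, for both signs,

$$\omega\le\det\big(E_\pm^T(I-Q^TQ)E_\pm\big)^{1/k}\le1-\|QE_\pm\|^2/k.$$

With (5), this gives $\omega\le1-|\bar q|$, which proves the third claim for $j=1$. It also proves it for $j=2$ and $|\bar q|\le3/5$, because $(1-u)(1+u)^2\ge1$ on $[0,3/5]$.

In the remaining case, let $\Lambda=(E_+E_+^T+E_-E_-^T)/2$. Its eigenvalues are $7/8$ and $1/8$, each $k$ times. By (5) and AM–GM,

$$1-|\bar q|\ge\operatorname{tr}\big((I-Q^TQ)\Lambda\big)/k\ge\sqrt{7\omega}/4.$$

Since $(1+|\bar q|)^2\ge16/7$, we get $\omega\le(1-\bar q^2)^2$.

For the last claim, put $h=jk$. The variable $\omega^k$ has the law of $\det A/\det(A+B)$, where $A,B$ are independent $h\times h$ Wishart matrices with $n-h$ and $h$ degrees of freedom. By Wilks' formula [And03, Section 8.4], this is the law of a product of independent variables $\mathrm{Beta}(\alpha_i,h/2)$, where $\alpha_i=(n-h-i+1)/2$ for $1\le i\le h$.

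Let $u=(1-\eta/4)n/2$. Raising the second parameter to $h$ only increases negative moments. So for small $k/n$, the moment of order $-u$ of the $i$-th factor is at most

$$\prod_{l=0}^{h-1}\frac{\alpha_i+l}{\alpha_i-u+l}\le(8/\eta)^h .$$

The product over $i$ is at most $(8/\eta)^{4k^2}=e^{o(kn)}$. $\blacksquare$

Call a pair $(Y,Y')$ *aligned at time $t$* if $\Gamma\ge c/2$ and $|q_s|\le2\Gamma$ for all $s\le t$. Every distribution on exposed candidates has many aligned pairs.

**Lemma 4.4.** *Fix $t<T$ and $H_t$. Let $\mu$ be a probability measure on candidates that are exposed at time $t+1$. Then the pairs aligned at time $t$ have $\mu\otimes\mu$-measure at least $e^{-\eta ckn/64-o(kn)}$.*

*Proof.* Let $\ell=\lceil\beta kn\rceil$ and $M=\iint\Gamma^{2\ell}\,d\mu\,d\mu$. For each $s\le t+1$,

$$\iint q_s^{2\ell}=\Big\|P_s^{\otimes2\ell}\int v^{\otimes2\ell}d\mu\Big\|^2\le\iint q^{2\ell}\le M.\tag{6}$$

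We claim that $M\ge c^{2\ell}$. One of the two conditions in Definition 4.1 holds with $\mu$-probability at least $1/2$.

Suppose it is the first. Consider the second moment matrix of $(P_{t+1}v)^{\otimes\ell}$. Its trace is at least $m^{2\ell}/2$, and its rank is at most $\binom{T+\ell}{\ell}\le(3e/\beta)^\ell$. Its squared Frobenius norm is $\iint q_{t+1}^{2\ell}$. By Cauchy–Schwarz and (6), for large $\ell$,

$$M\ge\tfrac14\big(m^4\beta/(3e)\big)^\ell\ge c^{2\ell}.$$

Suppose it is the second. The $z_i$ are orthonormal, so Bessel's inequality gives $\|\Sigma_{t+1}\|_{\rm op}\le2n$. Also $\operatorname{tr}\Sigma_{t+1}\le4kn$, and hence $\|\Sigma_{t+1}\|^2\le8kn^2$. The matrix $B=\int\bar Y\bar Y^Td\mu$ satisfies $\langle B,\Sigma_{t+1}\rangle\ge mkn/2$. Therefore

$$\iint\Gamma\ge\|B\|^2/k\ge m^2/32\ge c,$$

and the claim follows from Jensen's inequality.

Pairs with $\Gamma<c/2$ contribute at most $4^{-\ell}M$ to $M$. By (6), for each $s$, pairs with $|q_s|>2\Gamma$ also contribute at most $4^{-\ell}M$. Since $(T+1)4^{-\ell}\le1/2$ for large $n$, aligned pairs contribute at least $M/2$. As $\Gamma\le3$, their measure is at least $\frac12(c/3)^{2\ell}$. Now use (4). $\blacksquare$

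### 4.2 Likelihoods of Distant Pairs

The law $\mathsf P_x$ is that of a standard Gaussian $G$ conditioned on $Gx+\nu\xi=0$, where $\xi$ is an independent standard Gaussian vector. Its density with respect to $\mathsf P_0$ is $\nu^{-N}\exp(-\|Gx\|^2/2\nu^2)$.

Under $\mathsf P_0$, given $H_t$, the block of $G$ from $Z_t^\perp$ to $S_t^\perp$ is standard Gaussian. This follows by induction from rotation invariance. The block from $Z_t$ to $S_t^\perp$ is zero. Integrating out the unseen block shows that the likelihood ratio of $H_t$ is

$$L_t(Y)=\nu^{-t}\exp\Big(-\frac{\|R_tx\|^2}{2\nu^2}\Big)\,\sigma_t^{-(N-t)},\qquad\sigma_t^2=1-\|P_tx\|^2.\tag{7}$$

**Lemma 4.5.** *Fix $Y,Y'$ with $|q|\le1-\varepsilon^2$, and let $t\le T$. Let $\mathcal E$ be the event that at time $t$ both candidates are hidden and the pair is aligned. Then*

$$\mathsf E_0\big[L_t(Y)L_t(Y')\mathbf 1_{\mathcal E}\big]\le(1-\bar q^2)^{-T/2}\,e^{\eta\Gamma kn/16+o(kn)}.$$

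*Proof.* Primes denote the quantities for $Y'$. Let

$$D_s=\mathsf E_0\Big[\frac{L_sL_s'}{L_{s-1}L_{s-1}'}\ \Big|\ H_{s-1}\Big].$$

Then $L_tL_t'/\prod_{s\le t}D_s$ has mean one, so it suffices to bound $\prod_{s\le t}D_s$ on $\mathcal E$.

Consider a column step, and put $N_s=N-s+1$ and $a=\langle z_s,x\rangle/\sigma_s$. Given $H_{s-1}$, we have $r_s=hz_s+g$. Here $h^2$ is chi-squared with $N_s$ degrees of freedom, and $g$ is an independent standard Gaussian on $Z_s^\perp$. Since $\sigma_{s-1}^2/\sigma_s^2=1+a^2$, formula (7) gives

$$\frac{L_s}{L_{s-1}}=(1+a^2)^{N_s/2}\,\frac{\sigma_s}{\nu}\exp\Big(-\frac{(ha\sigma_s+\langle g,x\rangle)^2}{2\nu^2}\Big).\tag{8}$$

The same formula holds for a row step, with $r_s=g$ and $a=0$.

Let $\xi,\xi'$ be independent standard normal variables. The variables $(\langle g,x\rangle+\nu\xi)/\sigma_s$ and $(\langle g,x'\rangle+\nu\xi')/\sigma_s'$ are standard normal, with correlation

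$$\rho=\frac{(1-\nu^2)(q-q_s)}{\sigma_s\sigma_s'}.$$

Multiply (8) by its primed version, leave out the two powers with exponent $N_s/2$, and average over $g$. The result is $2\pi$ times the joint density of these two variables at $(-ha,-ha')$. With $A_s=a^2+a'^2$, it equals

$$\frac1{\sqrt{1-\rho^2}}\exp\Big(-\frac{h^2(A_s-2\rho aa')}{2(1-\rho^2)}\Big)\le\frac{e^{-h^2(1-|\rho|)A_s/2}}{\sqrt{1-\rho^2}} .$$

Averaging over $h$ gives

$$D_s\le\frac1{\sqrt{1-\rho^2}}\Big(\frac{1+A_s+a^2a'^2}{1+(1-|\rho|)A_s}\Big)^{N_s/2}\le\frac{\exp\big(\frac N2(|\rho|A_s+a^2a'^2)\big)}{\sqrt{1-\rho^2}}.\tag{9}$$

On $\mathcal E$ we have $\sigma_s^2,\sigma_s'^2\ge1-m^2\ge1/2$. Hence

$$|\rho|\le\bar\rho:=\frac{|q|+\min(2\Gamma,m^2)}{1-m^2}\le\min\big(6\Gamma,\ |q|+4m^2\big).$$

Also $|aa'|\le2|q_s-q_{s-1}|\le8\Gamma$, so $a^2a'^2\le4\Gamma A_s$. Finally, $\sum_sA_s\le4m^2$. Thus (9) yields

$$\prod_{s\le t}D_s\le(1-\bar\rho^2)^{-T/2}e^{20Nm^2\Gamma}.$$

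By (4), $8m^2\le\varepsilon^2$, so $1-\bar\rho^2\ge\varepsilon^2/2$. Moreover $\bar\rho^2-\bar q^2\le48m^2\Gamma+2\zeta$. Consequently

$$\frac{1-\bar q^2}{1-\bar\rho^2}\le\exp\Big(\frac{96m^2\Gamma+4\zeta}{\varepsilon^2}\Big).$$

The lemma follows from $T/2\le kn$ and (4). $\blacksquare$

### 4.3 Likelihoods of Close Pairs

Let $J_Y$ be the derivative of the quadratic map $w$ at $Y$. Call $Y$ *regular at time $t$* if

$$\det(R_tJ_YJ_Y^TR_t^T)\ge(\eta/20)^t.$$

Every candidate is regular at time $0$.

**Lemma 4.6.** *For each $Y$ and $t\le T$, the $\mathsf P_x$-probability that $Y$ is hidden but not regular at time $t$ is at most $e^{-\Omega(kn)}$.*

*Proof.* Consider the directions $\dot Y$ with $Y^T\dot Y=0$. For these, the two terms of

$$J_Y\dot Y=\frac{\dot YE_+V^T+U(\dot YE_-)^T}{n\sqrt k}$$

are orthogonal, so (1) gives $\|J_Y\dot Y\|^2\ge\|\dot Y\|^2/(5kn)$. Let $\mathcal T$ be the image of these directions, and write $\Pi_{\mathcal L}$ for the projection on a subspace $\mathcal L$. Then $\dim\mathcal T=jk(n-jk)$ and $J_YJ_Y^T\succeq\Pi_{\mathcal T}/(5kn)$. By Gram–Schmidt,

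$$\det(R_tJ_YJ_Y^TR_t^T)\ge\prod_{s\le t}\frac{\|\Pi_{\mathcal L_s}r_s\|^2}{5kn},\qquad\mathcal L_s=\mathcal T\cap\{r_1,\dots,r_{s-1}\}^\perp.$$

Condition on a history $H_{s-1}$ for which $Y$ is hidden at time $s$. Every element of $\mathcal T$ has the form $\bar YB+B'\bar Y^T$. Hence

$$\operatorname{tr}(\Pi_{\mathcal T}P_s)\le\operatorname{tr}(\bar Y^T\Sigma_s\bar Y)\le mkn.$$

The ratio (8) depends on $g$ only through $\langle g,x\rangle$. So under $\mathsf P_x$, the component of $r_s$ in $(Z_s+\mathbb Rx)^\perp$ is standard Gaussian and independent of the rest of $r_s$. Conditionally on the rest, $\|\Pi_{\mathcal L_s}r_s\|$ is a $1$-Lipschitz function of this component. Its second moment is at least

$$\dim\mathcal L_s-mkn-1\ \ge\ \eta kn-4k^2-mkn-1\ \ge\ \eta kn/2 .$$

By Gaussian concentration, $\|\Pi_{\mathcal L_s}r_s\|^2\ge\eta kn/4$ except with probability $e^{-\Omega(kn)}$. A union bound over $s$ finishes the proof. $\blacksquare$

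**Lemma 4.7.** *Fix $t\le T$, $H_t$ and $Y$. Let $\mathcal C$ be the set of candidates $Y'$ that are hidden and regular at time $t$ and have $|q|>1-\varepsilon^2$. Then*

$$\int_{\mathcal C}L_t(Y')\,d\pi(Y')\le e^{-2kn+o(kn)}.$$

*Proof.* Let $\Pi$ project $\mathbb R^n$ on the orthogonal complement of the columns of $Y$, so that $\Pi v=v\Pi=0$. For $Y'\in\mathcal C$ we have $\|v'-qv\|^2\le2\varepsilon^2$. It follows that $\|\Pi U'\|^2$ and $\|\Pi V'\|^2$ are at most $3\varepsilon^2kn$. By (1), $\|\Pi Y'\|\le5\varepsilon\sqrt{kn}$.

The remaining part $(I-\Pi)Y'$ has norm at most $2\sqrt{kn}$ and lies in a space of dimension at most $4k^2$. So $\mathcal C$ is covered by $(1+4/\varepsilon)^{4k^2}=e^{o(kn)}$ balls of radius $6\varepsilon\sqrt{kn}$ in $\mathbb R^p$, where $p=jkn$. Fix one such ball $\mathcal B$.

Let $\Phi(Y')=R_tw(Y')$, which is a list of $t$ quadratic polynomials. Let $f(y)=\nu^{-t}e^{-\|y\|^2/4\nu^2}$, so that $\int_{\mathbb R^t}f=(4\pi)^{t/2}$. By (2), (4) and (7), on $\mathcal C$,

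$$L_t\le e^{Nm^2}f(\Phi)\le e^{kn}f(\Phi).$$

For a set $I$ of $t$ coordinates, let $\Delta_I$ be the Jacobian determinant of $\Phi$ in those coordinates. Regularity and the Cauchy–Binet formula give $\sum_I|\Delta_I|\ge(\eta/20)^{t/2}$ on $\mathcal C$. The prior has Lebesgue density at most $2$. Therefore

$$\int_{\mathcal C\cap\mathcal B}L_t\,d\pi\le2e^{kn}\Big(\frac{20}\eta\Big)^{t/2}\sum_I\int_{\mathcal B}f(\Phi)\,|\Delta_I|\,dY'.$$

Fix the coordinates outside $I$. By Bézout's theorem, each system $\Phi=y$ has at most $2^t$ solutions with $\Delta_I\ne0$. By the change of variables formula, the integral over the coordinates in $I$ is at most $2^t(4\pi)^{t/2}$.

The other $p-t\ge\eta kn$ coordinates range over a ball of volume at most

$$\Big(6\varepsilon\sqrt{\frac{2\pi e\,kn}{p-t}}\Big)^{p-t}\le\Big(\frac{25\varepsilon}{\sqrt\eta}\Big)^{\eta kn}.$$

There are at most $2^p$ sets $I$, and $t\le p\le2kn$. The first inequality in (4) now gives $\int_{\mathcal C\cap\mathcal B}L_t\,d\pi\le2e^{-2kn}$. Sum over the balls. $\blacksquare$

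### 4.4 Completing the Proof

*Proof of Proposition 4.2.* For $0\le t<T$, let $\mathcal X_t$ be the set of candidates that are hidden and regular at time $t$ and exposed at time $t+1$. This set is determined by $H_t$. Consider the first time at which $Y$ is exposed. By Lemma 4.6, it suffices to prove that $\Pr[Y\in\mathcal X_t]\le e^{-\Omega(kn)}$ for each $t$. We have

$$\Pr[Y\in\mathcal X_t]=\mathsf E_0W,\qquad W=\int_{\mathcal X_t}L_t\,d\pi .$$

When $W>0$, apply Lemma 4.4 to $d\mu=W^{-1}\mathbf 1_{\mathcal X_t}L_t\,d\pi$. This gives

$$\mathsf E_0W^2\le e^{\eta ckn/64+o(kn)}\ \mathsf E_0\iint_{\mathcal X_t\times\mathcal X_t}\mathbf 1\{\text{aligned}\}\,L_tL_t'\,d\pi\,d\pi.\tag{10}$$

By Lemma 4.7 and $\mathsf E_0L_t=1$, pairs with $|q|>1-\varepsilon^2$ contribute at most $e^{-2kn+o(kn)}$ to the last expectation.

For the other pairs we use Lemma 4.5, and only pairs with $\Gamma\ge c/2$ contribute. Since $T/j\le(1-\eta/2)kn$, Lemma 4.3 gives

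$$(1-\bar q^2)^{-T/2}\le\omega^{-(1-\eta/2)kn/2}\le\omega^{-(1-\eta/4)kn/2}\,e^{-\eta\Gamma kn/8+o(kn)}.$$

So these pairs contribute at most

$$e^{-\eta ckn/32+o(kn)}\ \mathbb E\,\omega^{-(1-\eta/4)kn/2}\le e^{-\eta ckn/32+o(kn)}.$$

Substituting in (10), we obtain $(\mathsf E_0W)^2\le\mathsf E_0W^2\le e^{-\eta ckn/64+o(kn)}$. $\blacksquare$

*Proof of Theorem 2.1.* By fixing the seed, we may assume that the algorithm is deterministic. In the smoothed model, treat the output as one more column step, and apply Proposition 4.2 with $\eta/2$ in place of $\eta$. It shows that every algorithm with at most $(j-\eta)kn$ products is $\frac\eta2$-correlated with $v$ with probability at most some $p_0=o(1)$. The bound $p_0$ does not depend on $\nu$ or on the algorithm.

It remains to let $\nu\to0$ for fixed $k$ and $n$. Let $G$ have the unsmoothed law. If $g\in\mathbb R^N$ is an independent standard Gaussian vector, then $G^\nu=G+\nu gv^T$ has law $\mathsf P_x$, and $G^\nu\to G$.

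The algorithm consists of finitely many Borel maps of the earlier answers. They give each request, a bit specifying its type, and the output. Fix $\epsilon_0>0$. By Lusin's theorem, these maps are continuous on compact sets that contain the whole run on $G$ with probability at least $1-\epsilon_0$. Extend them continuously by Tietze's theorem, and round the type bits at $1/2$.

This defines a second algorithm. Whenever the original run lies in the compact sets, induction on the steps shows that the output of the second algorithm on $G^\nu$ converges to the original output on $G$. If the original output is $\eta$-correlated with $v$, then the new one is $\frac\eta2$-correlated for all small $\nu$. By Fatou's lemma, the original success probability is at most $p_0+\epsilon_0$. Let $\epsilon_0\to0$. $\blacksquare$

## 5 Matching Upper Bounds

In the instances (3), a multiple of the identity has small Frobenius norm and nearly satisfies the constraints. We first show that a matrix with these two properties must have large trace-norm. Put $r=\|X^*\|$.

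**Lemma 5.1.** *Let $\delta<1$ and $\lambda>0$ satisfy $\lambda^2\cdot\frac{2\delta}{1-\delta}<3+2\sqrt2$. There is $\theta_0>0$, depending only on $\delta$ and $\lambda$, with the following property. If $\delta_{2k}\le\delta$, $\|M\|_*\le\lambda\sqrt k\,r$ and $\|M\|\le\theta_0r$, then*

$$\theta_0r\le\|\mathcal A(M)-b\|\le r/\theta_0.$$

*Proof.* Scale so that $r=1$. Sample $k$ singular pairs $(u_i,v_i)$ of $M$ independently, with probabilities proportional to the singular values. Let $B$ be the average of the matrices $\|M\|_*u_iv_i^T$, with $B=0$ if $M=0$. Then

$$\operatorname{rank}(B)\le k,\qquad\mathbb EB=M,\qquad\sigma^2:=\mathbb E\|B-M\|^2\le\lambda^2.$$

Put $f=\mathcal A(M)$, $\tau=\mathbb E\|\mathcal A(B-M)\|^2$ and $y=\sqrt2-1$. Apply the upper isometry bound to the sum of two independent copies of $B$, and the lower bound to $X^*-yB$. Taking expectations,

$$2\|f\|^2+\tau\le(1+\delta)(2\|M\|^2+\sigma^2),$$

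$$\|b-yf\|^2+y^2\tau\ge(1-\delta)(\|X^*-yM\|^2+y^2\sigma^2).$$

The first inequality gives $\|f\|=O(1)$, which proves the upper bound for small $\theta_0$. Eliminating $\tau$ gives

$$1-\delta\le\|b-yf\|^2-2y^2\|f\|^2+2\delta y^2\lambda^2+O(\theta_0).$$

Suppose that $\|f-b\|<\theta_0$. Since $(1-y)^2=2y^2$, the first two terms on the right sum to $O(\theta_0)$. Since $y^{-2}=3+2\sqrt2$, this contradicts the hypothesis when $\theta_0$ is small. $\blacksquare$

*Proof of Theorem 1.2.* For parts 1 and 2, it suffices to produce, with probability at least $0.98$, a list of $L=O(1)$ unit matrices, one of which is $\theta_1$-correlated with $X^*$ for a constant $\theta_1>0$. We then output a standard Gaussian combination of the list. With probability at least $0.98$, its norm is at most $10\sqrt L$ and its inner product with $X^*/r$ is at least $\theta_1/100$ in absolute value.

Fix $\gamma\in(0,1)$, and let $\lambda,\theta_0$ be as in Lemma 5.1. The norm $\|b\|$ determines $r$ up to a constant factor. So we can try $O(1)$ values $R$, one of which satisfies $R\le r\le(1+\gamma)R$. We analyse that value, and impose the same step limit on the others. Let

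$$\mathcal K=\{M:\|M\|_*\le\lambda\sqrt kR,\ \|M\|\le\theta_0R\}.$$

Run the perceptron algorithm from $s_0=0$. At step $i$, let $M_i$ maximize $\langle\mathcal A^T(s_i),M\rangle$ over $\mathcal K$, and put $y_i=b-\mathcal A(M_i)$. Stop if $\langle s_i,y_i\rangle>0$, and otherwise set $s_{i+1}=s_i+y_i$.

After $i$ updates, Lemma 5.1 gives $\|s_i\|^2\le ir^2/\theta_0^2$. Applied to the average of $M_0,\dots,M_{i-1}$, it also gives $\|s_i\|\ge i\theta_0r$. So there are at most $\theta_0^{-4}$ updates, and each step uses two products.

At the stopping time, $W=\mathcal A^T(s_i)$ satisfies $\langle W,X^*\rangle>\max_{M\in\mathcal K}\langle W,M\rangle$. By duality for the intersection of two norm balls, we can split $W=W_1+W_2$ so that this maximum equals $\theta_0R\|W_1\|+\lambda\sqrt kR\|W_2\|_{\rm op}$. Hence

$$\langle W_1,X^*\rangle>\theta_0R\|W_1\|\qquad\text{or}\qquad\langle W_2,X^*\rangle>\lambda\sqrt kR\|W_2\|_{\rm op}.\tag{11}$$

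If $W_1\neq0$, add it to the list after normalizing. In the first case it is $\frac{\theta_0}2$-correlated with $X^*$.

*Part 1.* If $\delta<\delta^\star$, Lemma 5.1 allows $\lambda=1+\gamma$ for small $\gamma$. The second case of (11) is then impossible, because $\|X^*\|_*\le\sqrt k\,r$.

*Part 2.* Choose $\epsilon\in(0,1/500)$ with $(5/\epsilon)(500\epsilon)^{1+\eta}\le0.01$. Put $\gamma=\epsilon^2$ and $\lambda=1-\gamma$. Lemma 5.1 then applies for some $\delta\in(\delta^\star,0.8)$.

Suppose that the second case of (11) holds, and put $O=W_2/\|W_2\|_{\rm op}$. Let $P$ be a rank-$k$ orthogonal projection with $PX^*=X^*$. Then $\|PO\|\le\sqrt k$ and $\langle PO,X^*/r\rangle\ge(1-2\gamma)\sqrt k$. So

$$\|X^*/r-PO/\sqrt k\|\le2\epsilon .$$

By a volume bound on orthonormal frames, the rank-$k$ projections have an $\epsilon\sqrt k$-net of size at most $(5/\epsilon)^{kn}$. As $P'$ ranges over this net, the matrices $RP'O/\sqrt k$ form a known set $\mathcal D$ of matrices of rank at most $k$. Some $X_0\in\mathcal D$ is within $4\epsilon r$ of $X^*$.

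Draw a standard Gaussian $T\times d$ matrix $S$, where $T=\lceil(1+\eta)kn\rceil$. Compute $S\mathcal A$ by $T$ products with $\mathcal A^T$, using the same $S$ for every $R$. Add to the list the normalized minimizer over $\mathcal D$ of

$$\mathrm{err}(X)=\|S(\mathcal A(X)-b)\|.$$

For fixed $X$, this quantity has the law of $\|\mathcal A(X-X^*)\|\,\|g\|$, with $g$ standard Gaussian in $\mathbb R^T$. By Markov's inequality, $\mathrm{err}(X_0)\le60\epsilon r\sqrt T$ with probability at least $0.99$. If $X\in\mathcal D$ and $\|X-X^*\|\ge r/2$, then $\|\mathcal A(X-X^*)\|\ge r/5$, and so

$$\Pr[\mathrm{err}(X)\le60\epsilon r\sqrt T]\le\Pr[\|g\|\le300\epsilon\sqrt T]\le(500\epsilon)^T .$$

By a union bound, the minimizer is within $r/2$ of $X^*$ with probability at least $0.98$. It is then $\frac12$-correlated with $X^*$.

*Part 3.* We use the dimension count of Eldar, Needell and Plan [ENP11]. Compute $S\mathcal A$ as above, with $T=2kn-k^2+1\le2kn$. Consider the semialgebraic set of pairs $(X,S)$ with

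$$\operatorname{rank}(X)\le k,\qquad X\ne X^*,\qquad S\mathcal A(X-X^*)=0.$$

Since $\mathcal A(X-X^*)\ne0$, its dimension is at most $2kn-k^2+T(d-1)<Td$. So almost every $S$ belongs to no such pair. For such $S$, the matrix $X^*$ is the only solution of $S\mathcal A(X)=Sb$ of rank at most $k$. $\blacksquare$

## 6 Scope of the Model and Related Work

Theorem 1.1 covers SVP with any step-sizes, search rank and initialization computed within the model. It also covers factored and Riemannian gradient methods, first-order trace-norm solvers, and Newton or least-squares steps implemented by products. It does not give a superpolynomial bound on running time, since $Kkn+1$ products reveal all of $\mathcal A$. The algorithms in parts 2 and 3 of Theorem 1.2 use exhaustive search, and their purpose is to show that the counts are exact.

Earlier lower bounds fall into three groups.

* **Bounds for particular methods.** Davies and Gribonval [DG09] showed that $\ell_1$ minimization can fail above $1/\sqrt2$. Cai and Zhang [CZ14] proved that this value is sharp for both vectors and matrices, and Zhang [Zha26] extended it to the rank-restricted matrix LASSO. Factored formulations can have spurious local minima at isometry constant $1/2$ [ZJSL18]. Liu and Barber [LB18] determined the limits of iterative thresholding operators.
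* **Bounds on products.** Simchowitz, El Alaoui and Recht [SER18] treated principal component analysis. Braverman et al. [BHSW20] and Dereziński, Epperly and Meyer [DEM26] treated linear systems. With products on both sides, the bounds for linear systems reach the dimension only when the condition number or the accuracy grows with it. Celentano, Montanari and Wu [CMW20] bounded the error of a structured class of first-order methods after a fixed number of iterations on random designs.
* **Conditional hardness.** Lin, Mirrokni and Woodruff [LMW26] showed, under a small-set expansion hypothesis, that the output sparsity of efficient sparse least squares must grow almost linearly with the restricted condition number.

| Source | Isometry bound | Applies to | Conclusion |
|---|---|---|---|
| [MJD09] | below $1/3$ | SVP | $O(\log(1/\epsilon))$ products |
| [CZ14] | below $1/\sqrt2$ | trace-norm | recovery; the constant is sharp |
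| This paper | below $\delta^\star$ | best algorithm | $O(1)$ products for correlation |
| This paper | decreasing to $\delta^\star$ | best algorithm | $(1+o(1))kn$ products for correlation |
| This paper | in $[9/10,1)$ | best algorithm | $(2-o(1))kn$ products for correlation or recovery |

*Table 1: Guarantees and limits for ARMP in terms of the bound on $\delta_{2k}$, for $k=o(n)$.*

Several of our tools come from earlier work. Truncated likelihood ratios for adaptive products appear in [SER18]. Reeves, Xu and Zadik [RXZ19] used a conditional second moment to prove an all-or-nothing transition for nonadaptive sparse regression. The trace and rank comparison in Lemma 4.4 is Welch's bound [Wel74]. Lemma 5.1 uses Maurey's sampling argument, and follows [CZ14] in testing the isometry bounds on a convex decomposition into low-rank matrices. The perceptron analysis is Novikoff's [Nov62].

## 7 Conclusion and Open Problems

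A dimension-free guarantee like that of SVP cannot extend past $\delta^\star$. At that value, the number of products needed for any correlation with the solution jumps from a constant to about $kn$. By $\delta=9/10$ it equals the number of degrees of freedom, up to lower-order terms.

Two questions remain. Theorem 1.2 shows that $\delta^\star$ is the exact threshold for correlation, but the threshold for geometric convergence to $X^*$ may be smaller. We also do not know how the leading constant moves from $1$ to $2$ as $\delta$ increases from $\delta^\star$. We have not optimized the value $9/10$.
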